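# Alternate Learning Can Cancel Reward Noise: A Tight Smoothed Bound for Decentralized Multi-Agent Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent alternate Q-learning (MA2QL), cooperating agents improve their policies one at a time. Its convergence guarantee needs unique maximizing actions, which are secured by adding a small random noise to the rewards. We ask what this noise does to the *speed* of convergence. For two agents with two actions each, $N$ states, any fixed discount factor, and any noise level $\delta$ below a constant, we prove that the worst-case expected number of rounds of alternate policy iteration is
$$2^{\Theta\left(\min\{N,\ \sqrt N+\log(1/\delta)\}\right)}.$$
The upper bound applies to every method that improves deterministic policies monotonically. The lower bound holds for every realization of the noise. It comes from games in which the agents, merely by taking turns, measure the noise and cancel it to exponential precision.

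## 1 Introduction

Fully decentralized cooperative learning is difficult because each agent's environment changes as the others learn. MA2QL (Su et al., 2022) addresses this by letting one agent learn at a time. Its analysis rests on two tabular procedures, *alternate policy iteration* and its truncation, *alternate Q-iteration*. The guarantee for the latter assumes that the limiting Q-functions have unique maximizers. To meet this assumption, Su et al. propose adding positive random noise of size at most $\delta$ to the reward function, at a cost of at most $\delta/(1-\gamma)$ in return. They do not bound the number of rounds.

This leaves a natural question: ***does the noise that removes ties also make alternate learning fast?***

There is good reason to expect so. Values are bounded and never decrease, so a long run must consist mostly of tiny improvements. A tiny improvement requires a near tie, and noise makes any given near tie unlikely. Arguments of this kind give polynomial or quasi-polynomial bounds for many forms of local search.

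We show that ***noise reduces the exponent in the number of rounds from $N$ to $\sqrt N$, and no further***. For every discount factor, there are two-agent games that take $2^{\Omega(\sqrt N)}$ rounds under every reward perturbation up to a size independent of $N$. Throughout those rounds, the return stays at least $1/5$ below its final value. Centralized policy iteration solves the same games in $O(N)$ iterations (Scherrer, 2016).

The square root has a simple explanation. A joint policy holds $O(N)$ bits, and recreating one tie to precision $2^{-L}$ uses about $L$ of them. A run of length $2^m$ needs about $m$ simultaneous ties of precision $2^{-m}$, so $m^2$ is at most of order $N$. Our main work is to show that alternate learning can find these bits by itself, from an initial policy fixed before the noise is drawn.

## 2 Background

### 2.1 Preliminaries

**Cooperative Markov games.** There are $N$ fully observed states, $K\ge2$ joint actions, transitions $P$, a common reward $r(s,\boldsymbol a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. Policies are deterministic and stationary. A joint policy $\pi$ has value $V^\pi$, action value $Q^\pi$, and advantage $A^\pi(s,\boldsymbol a)=Q^\pi(s,\boldsymbol a)-V^\pi(s)$. Vector norms are maximum norms. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\gamma$ only.

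**Alternate policy iteration.** In a *round*, the agents take one *turn* each, in a fixed order. In its turn, an agent adopts a policy that is optimal at all states against the current policies of the others. It keeps its policy if that is already optimal, and other ties are broken arbitrarily. The value is nondecreasing at every state, and the process stops at a Nash equilibrium (Su et al., 2022, Lemma 1). We count the rounds in which the policy changes.

**Reward noise.** Before learning, $r$ is replaced by $r+\xi$. *Noise of size $\delta$* is any $\xi$ with entries in $[0,\delta]$. It is *uniform* if the entries are independent and uniform on that interval.

### 2.2 Policy Improvement under Noise

An *improving sequence* is a sequence of distinct joint policies whose values are nondecreasing at every state. The following bound covers any number of agents and any update order.

**Lemma 1 (upper bound).** *Under uniform noise of size $\delta\in(0,1]$, the expected length of the longest improving sequence is at most*
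$$\frac{144N^2K}{(1-\gamma)\delta}\;4^{\sqrt{N\log_2K}}.$$

*Proof.* Let $b=\lceil\sqrt{N\log_2K}\rceil$ and $\eta=\delta2^{-b}/(8NK)$. Call $(s,\boldsymbol a)$ a *near tie* of $\pi$ if $\boldsymbol a\ne\pi(s)$ and $|A^\pi(s,\boldsymbol a)|\le\eta$. Let $Z$ be the largest number of near ties of any policy.

Fix $\pi$ and condition on the noise at the pairs $(s,\pi(s))$. This determines $V^\pi$. The remaining advantages are then independent and uniform on intervals of length $\delta$. A union bound over policies and sets of $z$ pairs gives
$$\Pr(Z\ge z)\le K^N(2NK\eta/\delta)^z. \tag{1}$$
The right side is at most $2^{b^2-(b+2)z}$, which is at most $4^{-z}$ for $z\ge b$. Hence $\mathbb E\,2^Z\le2^b+1$.

The sum $\sum_sV^\pi(s)$ lies in $[0,2N/(1-\gamma)]$. Cover this range by at most $3N/((1-\gamma)\eta)$ intervals of length $\eta$. Let $\pi$ be the first policy of an improving sequence in one interval, and let $\pi'$ be any of its policies in that interval. Then $U=V^{\pi'}-V^\pi$ has entries in $[0,\eta]$, so
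$$A^\pi(s,\pi'(s))=U(s)-\gamma\sum_{s'}P(s'|s,\pi'(s))U(s')\in[-\eta,\eta].$$
Thus $\pi'$ is determined by a subset of the near ties of $\pi$. Each interval therefore holds at most $2^Z$ policies of the sequence. Multiplying the bounds proves the claim. ∎

## 3 Method

To match Lemma 1, we first build a long run that is sensitive to exponentially small perturbations. We then show how to protect any construction of this kind against noise of constant size. The proofs are in Appendix A. Throughout, $\kappa=\gamma/20$.

### 3.1 Cell Systems

A *cell system* has a finite set $X$ of cells. Each cell $s$ has three positions, $0$ (*rest*), $1$ (*armed*) and $2$ (*on*), with affine *forms*
$$f_{s,i}(x)=c_{s,i}+(M_ix)_s,\qquad x\in\mathbb R^X,\quad c_{s,0}=0,\quad |c_{s,i}|\le1.$$
The matrices $M_i$ may have entries of either sign. The *norm* of the system is $\max_s\sum_{s'}\max_i|M_i(s,s')|$, and we require it to be at most $\gamma/3$. For $\eta\le1/3$, an *$\eta$-perturbation* adds arbitrary constants in $[-\eta,\eta]$ to the forms $f_{s,1}$ and $f_{s,2}$.

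Positions $(i_s)$ determine a *signal* $x$, the unique solution of $x_s=f_{s,i_s}(x)$. It satisfies $\|x\|\le2$, also after a perturbation. A *run* starts with all cells at rest and repeats rounds of two turns.

- In the first turn, cells that are on stay on. Every other cell chooses between $0$ and $1$.
- In the second turn, cells at rest stay at rest. Every other cell chooses between $1$ and $2$.

Each choice must maximize the cell's form over its two options, evaluated at the signal of the *new* positions. Signals and forms in a turn always refer to these new positions.

**Lemma 2 (realization).** *For every cell system there is a game with two agents, two actions each, and states $X\cup\{o\}$ with the following property. Identify positions $0,1,2$ with the joint actions $(0,0),(1,0),(1,1)$. Under any noise of size $\delta\le1/36$, alternate policy iteration from the all-zero policy follows a run of a $12\delta$-perturbation of the system. At each cell, the difference between two perturbed forms is four times the difference between the corresponding action values.*

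### 3.2 Latch Networks

A *latch network* is an ordered list of Boolean variables. Each variable $s$ has an affine *trigger* $\tau_s$ and an affine *supply* $\beta_s$, where $\beta_s$ involves only earlier variables. The network evolves from $z^0=0$. In round $k$, latch $s$ is *enabled* if $z^{k-1}_s=1$ or $\tau_s(z^{k-1})>0$, and
$$z_s^k=1\iff s\text{ is enabled and }\beta_s(z^k)>0.$$
We require $|\tau_s(z^k)|\ge1$ and $\beta_s(z^k)\in\{1\}\cup(-\infty,-1]$ for all $k$.

Choose scales $\lambda_s\in[\lambda,1]$ with $\lambda>0$, and write $\hat x_s=x_s/\lambda_s$. The scales are *admissible* if each function $x\mapsto\lambda_s\beta_s(\hat x)$ has constant term in $[-1,1]$ and linear coefficients of absolute sum at most $\kappa/2$. Let $W\ge2$ bound the absolute sum of the coefficients of each trigger, including its constant. Set $\mu=\kappa\lambda/W^2$ and
$$f_{s,0}=0,\qquad f_{s,1}(x)=\mu\,\tau_s(\hat x),\qquad f_{s,2}(x)=\lambda_s\beta_s(\hat x). \tag{2}$$

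**Lemma 3 (latches).** *For admissible scales, (2) is a cell system of norm at most $\kappa$. In every run of every $(\mu/2)$-perturbation:*

1. *the cells not at rest in round $k$ are exactly the enabled ones;*
2. *cell $s$ is on after round $k$ exactly when $z_s^k=1$, and then $0<f_{s,2}-f_{s,1}\le2\lambda_s$;*
3. *in every turn, $|\hat x_s-\mathbf 1[s\text{ is on}]|\le1/20$.*

**Lemma 4 (counter).** *For each $m\ge1$ there is a network of $2m+1$ latches with admissible scales and $\mu\ge2^{-O(m)}$. One latch $g$ has scale $1$ and is first enabled in round $2^m$. Another has scale at most $2^{-m}$. All latches equal $1$ from the end of round $2^m$ on.*

### 3.3 Noise Cancellation

The counter tolerates only exponentially small noise. The next theorem removes this restriction, using a number of extra cells proportional to the number of bits of noise that must be cancelled.

**Theorem 1 (noise cancellation).** *There is an integer $\Lambda$, depending only on $\gamma$, such that the following holds with $\eta_0=\Lambda^{-9}$. Let $\Sigma$ be a cell system on $X$ with norm at most $\kappa$ and $M_0=0$, and let $L>\Lambda$ be an integer. There are a number $T$ and a cell system $\Sigma'$ with $O(L(|X|+\log L))$ cells, including $X$, with this property.*

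*In every run of every $\eta_0$-perturbation of $\Sigma'$, the cells of $X$ are at rest after round $T$. From then on, they follow a run of some $(3/4)^L$-perturbation of $\Sigma$. Their signals and forms are those of that run multiplied by $\omega/\Lambda$, for a constant $\omega$ with $|\omega-1|\le\eta_0$.*

The construction holds a cell in one position while a second cell, its *probe*, detects the sign of its signal. The answer is stored in a cell that switches only once, and the stored bit corrects the form under test. Repeating this is a binary search for the noise.

The obstacle is that the probe is also noisy. Because values are bounded and monotone, a probe used many times can emit only weak signals, which constant noise would drown. We therefore pass its answers down a tree of amplifiers, in which lower levels are used less often and emit stronger signals. The bottom level tolerates constant noise, and each level calibrates the one above it.

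### 3.4 The Number of Rounds

Applying Theorem 1 to the counter, with $L$ of order $m$, gives the lower bound.

**Theorem 2 (lower bound for every noise).** *For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $N$, some game with two agents, two actions each, and at most $N$ states has the following properties. Under every noise of size $c$, for alternate policy iteration from the all-zero policy:*

1. *after each of the first $2^{c\sqrt N}$ rounds, the value of a fixed start state is at least $1/5$ below its final value;*
2. *at the equilibrium reached, the two action values of agent 2 differ by at most $2^{-c\sqrt N}$ at some state.*

So the noise need not produce even an inverse-polynomial action gap. This gap sets the accuracy required of each turn in the analysis of Su et al. (2022, Theorem 1).

Let $R(N,\delta)$ be the supremum of the expected number of rounds under uniform noise of size $\delta$, over initial policies and games with two agents, two actions each, and at most $N$ states.

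**Corollary 1 (tight bound).** *Uniformly over $0<\delta\le c$, as $N\to\infty$,*
$$\log R(N,\delta)=\Theta\left(\min\{N,\ \sqrt N+\log(1/\delta)\}\right).$$

In *$\varepsilon$-convergent alternate Q-iteration*, the moving agent computes its optimal Q-function to within $\varepsilon$ and then acts greedily.

**Corollary 2 (Q-iteration).** *Under uniform noise of size $\delta\in(0,1]$, let $\varepsilon\le\delta/(4NK(2K)^N)$. With probability at least $1-2^{-N}$, $\varepsilon$-convergent alternate Q-iteration and alternate policy iteration produce the same policies from the same start.*

From bounded initial tables, $O(N\log K+\log(1/\delta))$ Bellman sweeps per turn achieve this accuracy.

## 4 Related Work

**Alternate learning.** Optimizing one agent at a time appears in Nair et al. (2003) and Bertsekas (2020). Arslan and Yüksel (2017) learn best responses during phases in which policies are held fixed. Su et al. (2022) give the procedures and the noise proposal studied here. These works establish convergence but do not analyze the effect of reward noise on its speed.

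**Complexity of policy iteration.** At a fixed discount factor, Howard's policy iteration is strongly polynomial (Ye, 2011; Scherrer, 2016), as is its analogue for turn-based zero-sum games (Hansen et al., 2013). Binary counters are the standard device for lower bounds (Friedmann, 2009; Fearnley, 2010), and Lemma 4 uses that idea.

**Smoothed analysis.** Our question belongs to the framework of Spielman and Teng (2004). Perturbation yields quasi-polynomial bounds for local Max-Cut and network coordination games (Etscheid and Röglin, 2017; Boodaghians et al., 2020). It yields polynomial algorithms for deterministic zero-sum games (Loff and Skomra, 2024; Asadi et al., 2026).

The closest lower bound is due to Christ and Yannakakis (2023). They prove that Howard's algorithm can take $2^{\Omega(N^{1/3})}$ iterations under all perturbations up to $1/N$, for the total and average reward criteria. They also give robust exponential bounds for some single-switch rules in reachability problems. Their model perturbs nonzero transition probabilities, which ours does not, and it leaves zero rewards intact. Our bound concerns a different algorithm, holds at every fixed discount factor with constant noise on every reward, and has a matching upper bound.

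Michel and Scott (2023) show that 3-FLIP for perturbed Max-Cut admits executions of length $2^{\Omega(\sqrt n)}$ on $n$ vertices. Our long run is forced from a start chosen before the noise.

**Techniques.** Conditioning on on-policy rewards in Lemma 1 is in the spirit of the isolation lemma (Mulmuley et al., 1987). The search in Theorem 1 shrinks its range by $2/3$ instead of $1/2$ so that it tolerates errors. This redundancy is borrowed from analog-to-digital conversion (Daubechies et al., 2006).

## 5 Conclusion and Discussion

We determined how tie-breaking noise affects the number of rounds of alternate policy iteration, up to a constant factor in the exponent. Any noise level between $2^{-\sqrt N}$ and a small constant gives $2^{\Theta(\sqrt N)}$ rounds in the worst case. Reading joint actions as single actions, the same results give the worst-case expected length of the longest improving sequence in a perturbed four-action discounted MDP.

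These are worst-case results, and the constant $c$ is small. They concern exact or very accurate turns, and do not cover sampled updates or a fixed small number of sweeps. Approximate equilibria are visited early, although stopping there can forfeit a constant amount of return. Finally, our games use precisely specified transition probabilities, some exponentially small. Whether alternate learning can also cancel noise in the transitions remains open.

## References

- G. Arslan and S. Yüksel. Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 2017.
- A. Asadi, K. Chatterjee, and R. Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.
- D. Bertsekas. Multiagent value iteration algorithms in dynamic programming and reinforcement learning. *Results in Control and Optimization*, 2020.
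- S. Boodaghians, R. Kulkarni, and R. Mehta. Smoothed efficient algorithms and reductions for network coordination games. *ITCS*, 2020.
- M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. *STOC*, 2023.
- I. Daubechies, R. DeVore, C. S. Güntürk, and V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Transactions on Information Theory*, 2006.
- M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 2017.
- J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.
- O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*, 2009.
- T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 2013.
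- B. Loff and M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.
- L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv preprint, 2023.
- K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- R. Nair, M. Tambe, M. Yokoo, D. Pynadath, and S. Marsella. Taming decentralized POMDPs: Towards efficient policy computation for multiagent settings. *IJCAI*, 2003.
- B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 2016.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
- K. Su, S. Zhou, J. Jiang, C. Gan, X. Wang, and Z. Lu. MA2QL: A minimalist approach to fully decentralized multi-agent reinforcement learning. arXiv:2209.08244, 2022.
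- Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.

## A Proofs

### A.1 Proof for Lemma 2

Let $G(s,s')=\max_i|M_i(s,s')|$ and $H=\sum_{k\ge1}G^k$. The row sums of $H$ are at most $\gamma/2$. Since $H=G+GH$, we have $|M_i(I-H)|\le H$ entrywise. Define the transitions within $X$ under position $i$ by
$$\gamma P_i=H+M_i(I-H).$$
Then $P_i$ is nonnegative with row sums at most $1$. Send the remaining probability to $o$, which is absorbing. For the joint action $(0,1)$, use $H/\gamma$ in place of $P_i$.

At $s\in X$, assign raw reward $c_{s,i}$ to position $i$ and $-3$ to $(0,1)$. At $o$, assign $0$ to $(0,0)$ and $-3$ otherwise. The reward of the game is $(\text{raw}+3)/4\in[0,1]$.

For the analysis, multiply the noisy rewards by $4$ and subtract $3+4\xi(o,(0,0))$. This preserves best responses. It leaves the raw rewards plus errors $\xi'$ with $|\xi'|\le4\delta\le1/9$ and $\xi'(o,(0,0))=0$. No agent ever deviates at $o$, so $V(o)=0$.

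Put $y=(I-H)V$ on $X$. Then
$$Q(s,i)-(HV)_s=c_{s,i}+\xi'(s,i)+(M_iy)_s. \tag{3}$$
For $(0,1)$, the corresponding quantity is within $1/9$ of $-3$. For the action played, it equals $y_s$. Looking at a largest coordinate gives $\|y\|\le28/9$. So (3) is at least $-1-1/9-28/27>-3+1/9$, and no best response uses $(0,1)$. The remaining unilateral choices are exactly those allowed in a run.

Let $y^\circ$ be the value of $y$ when all cells rest. Then $\|y^\circ\|\le6\delta$. With $x=y-y^\circ$,
$$Q(s,i)-(HV)_s-y^\circ_s=f_{s,i}(x)+\big[\xi'(s,i)+(M_iy^\circ)_s-y_s^\circ\big].$$
The bracket does not depend on the policy, vanishes for $i=0$, and has absolute value at most $12\delta$. Thus $x$ is the signal of a $12\delta$-perturbation. The Bellman optimality inequalities of the moving agent are the conditions defining a run. ∎

### A.2 Proof for Lemma 3

The linear coefficients of $f_{s,1}$ have absolute sum at most $\mu W/\lambda\le\kappa/2$, which gives the norm bound. We use induction on turns. Recall that if $x$ is the fixed point of a $\kappa$-contraction $F$, then $\|x-\bar x\|\le\|F(\bar x)-\bar x\|/(1-\kappa)$ for every $\bar x$. All forms below are perturbed.

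**First turn of round $k$.** Take $\bar x_s=\lambda_sz_s^{k-1}$ and $F_s=f_{s,i_s}$. A cell that is on has $\beta_s(z^{k-1})=1$. Hence $\|F(\bar x)-\bar x\|\le\mu W+\mu/2$, and
$$\|x-\bar x\|\le2\mu W\le\lambda/20. \tag{4}$$
It follows that
$$|f_{s,1}(x)-\mu\tau_s(z^{k-1})|\le\frac{\mu W}{\lambda}\,2\mu W+\frac\mu2<\mu.$$
So a choosing cell is armed exactly when its trigger is positive.

**Second turn.** Take $\bar x_s=\lambda_sz_s^k$. Let $F_s=\max\{f_{s,1},f_{s,2}\}$ for enabled cells and $F_s=0$ for the others. For an enabled cell, $\bar x_s=\max\{0,\lambda_s\beta_s(z^k)\}$. So again $\|F(\bar x)-\bar x\|\le\mu W+\mu/2$, and (4) holds. Moreover,
$$|f_{s,2}(x)-f_{s,1}(x)-\lambda_s\beta_s(z^k)|\le\mu+\mu W+2\kappa\mu W<\lambda.$$
This proves item 2. Item 3 follows from (4). ∎

### A.3 Proof for Lemma 4

For Boolean variables, write $[v_1\wedge\dots\wedge v_q]=1-2\sum_j(1-v_j)$. The latches, in order, are $b_1,b'_1,\dots,b_m,b'_m,g$.

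| Latch | Trigger | Supply |
|---|---|---|
| $b_r$ | $[b_{r+1}\wedge\dots\wedge b_m]$ | $1-2\sum_{j<r}(b_j-b'_j)$ |
| $b'_r$ | $[b_r]$ | $[b_r]$ |
| $g$ | $[b_1\wedge\dots\wedge b_m]$ | $1$ |

The supply of $b'_r$ ensures $b'_r\le b_r$, so all triggers and supplies take odd values at most $1$. After round $k$, we have $b'_r=1$ exactly when $b_r=1$ after both rounds $k-1$ and $k$. Thus $b_r-b'_r$ indicates that $b_r$ has just been set.

Suppose $r$ is the last index with $b_r=0$. In the next round, earlier bits are unchanged, $b_r$ is set, and later bits lose their supply. This is binary incrementation. All bits equal $1$ after round $2^m-1$ and stay so. Hence $g$ is first enabled in round $2^m$, after which every latch equals $1$.

Let $\theta=\kappa/5$. Give the first $2m$ latches the scales $\theta,\theta^2,\dots,\theta^{2m}$, and give $g$ the scale $1$. These are admissible because $2\theta/(1-\theta)\le\kappa/2$. With $W=4m$, we get $\mu=\kappa\theta^{2m}/(16m^2)$. ∎

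### A.4 Proof for Theorem 1

Set $\rho=2/3$, $\lambda_*=\kappa/16$ and $h=\kappa\lambda_*/5$. The inequalities below hold once $\Lambda$ is sufficiently large in terms of $\gamma$. We first describe $\Sigma'$ and then analyze an arbitrary run of an arbitrary $\eta_0$-perturbation.

**Levels.** Starting from $L$, repeatedly take $\lceil\sqrt{\cdot}\,\rceil$ until the result is at most $\Lambda$. Label the terms $L=L_J>\dots>L_0$. Then
$$\sqrt\Lambda<L_0\le\Lambda,\qquad 4L_j\le L_{j+1}\le L_j^2,\qquad J=O(\log L).$$
The cells of $X$ form level $J+1$. For $0\le j\le J$, each cell of level $j+1$ has one child of level $j$, its *probe*. If $j<J$, it also has $\lceil L_{j+1}/L_j\rceil$ further children, its *forwarders*. Probes and forwarders are called *relays*.

**Schedule.** Time is divided into *slots* of $J+5$ rounds, grouped into stages $0,\dots,J$. Stage $j$ consists of phases $0,1,2$, each of $L_j$ *test slots*, followed by one *closing slot*. Let $T$ be the fourth round of the last closing slot.

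A probe of level $j$ is *on duty* in the test slots of stage $j$. The duty slots of each relay of level $j+1$ are partitioned among its forwarders, with at most $3L_j$ for each. Thus a relay of level $j$ is on duty only in stages $j$ and later.

Each relay of level $0$ has one further cell, a *digit*, for each of its duty slots. From a probe $q$ and one of its duty slots $\sigma$, a unique chain of relays on duty leads down to a digit $d(q,\sigma)$.

**Clock.** The clock is a latch network that reads no other cells. For each round $k$ of the schedule, it has a *timer* $t_k$ with scale $1$, trigger $2t_{k-1}-1$ and supply $1$. Here $t_0$ is the constant $1$.

Let $\mathcal I$ be a union of at most two disjoint intervals $[a,b]$ of rounds. The function $w_{\mathcal I}=\sum(t_a-t_{b+1})$ equals $\mathbf 1[k\in\mathcal I]$ after round $k$. A latch *scheduled for $\mathcal I$* has scale $\lambda_*$, trigger $2w_{\mathcal I-1}-1$ and supply $2w_{\mathcal I}-1$. We use the following scheduled latches.

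- For each test slot $\sigma$ of stage $j$, a *pulse* $p_\sigma$ is scheduled for rounds $4,\dots,j+4$ of that slot.
- For $i=1,2$, a latch $u_{j+1,i}$ is scheduled for phase $i$ of stage $j$.
- A latch $u_{j+1,0}$ is scheduled from round $1$ through phase $0$ of stage $j$, and for the first three rounds of that stage's closing slot.

The scales are admissible with $W=9$, so Lemma 3 applies to $\eta_0$-perturbations. Timer $t_k$ has signal exactly $0$ before round $k$. From the end of round $k$, its signal is constant and within $\eta_0$ of $1$. A scheduled latch is on after round $k$ exactly when $k\in\mathcal I$. If $k-1,k\notin\mathcal I$, it rests throughout round $k$ with signal exactly $0$. In particular, at most one pulse is away from rest at a time.

Write $\hat p$ and $\hat u$ for the signals of these latches divided by $\lambda_*$. Let $t(\sigma)$ be the timer of the first round after slot $\sigma$.

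**Forms.** For a probe $q$ of level $j$, let $\sigma_0,\dots,\sigma_{L_j-1}$ be the slots of phase $i$ of stage $j$. Define the correction
$$E_{q,i}=\sum_{\ell=0}^{L_j-1}\rho^\ell\left(\tfrac12x_{t(\sigma_\ell)}-x_{d(q,\sigma_\ell)}\right).$$
Its coefficients have absolute sum at most $9/2$, so $|E_{q,i}|\le9$ when $\|x\|\le2$.

Put $\alpha_j=L_j^{-2}\le1/\Lambda$. We first assign *nominal* forms. All nominal rest forms are $0$.

- A cell $s\in X$ has nominal forms $c_{s,i}/\Lambda+(M_ix)_s$.
- A relay $q$ of level $j$ with parent $s$ has
$$f_{q,2}=\alpha_j\Big(2\sum_{\sigma\text{ duty slot of }q}\hat p_\sigma-1\Big),\qquad f_{q,1}=\begin{cases}\alpha_j^2(x_s+E_{q,0})&\text{for a probe,}\\ \alpha_j^2(x_s-\alpha_{j+1}/2)&\text{for a forwarder.}\end{cases}$$
- The digit $d$ of a level-$0$ relay $q$ for slot $\sigma$ has
$$f_{d,2}=1,\qquad f_{d,1}=\alpha_0^2\left(x_q/\alpha_0+\hat p_\sigma-3/2\right).$$

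Digits and level-$0$ relays use their nominal forms. For a cell $s$ of level $j+1$ with probe $q$, we modify each nominal form $f_{s,i}$ in two ways. We multiply its constant term by $x_{t(\sigma)}$, where $\sigma$ is the last test slot of stage $j$. We also add
$$\mathbf 1[i\ne0]\,\eta_0E_{q,i}\;-\;h\sum_{i'=0}^2|i-i'|\,\hat u_{j+1,i'}. \tag{5}$$
For $i=1,2$, the *offset* $o_{s,i}$ is the perturbation of $f_{s,i}$ plus $\eta_0E_{q,i}$. At level $0$, it is the perturbation alone.

The last term of (5) contributes $5h/\lambda_*=\kappa$ to a cell's norm. The matrices of $\Sigma$ contribute at most $\kappa$. Outside the clock, all remaining contributions total $O(\Lambda^{-1/2})$ per cell. So $\Sigma'$ is a cell system of norm at most $3\kappa\le\gamma/3$.

**Step 1: holding cells in position.** Suppose $u_{j+1,i}$ is on and the other two latches $u_{j+1,i'}$ rest. The form of position $i'$ at a cell of level $j+1$ is the sum of three parts:

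- the term $-h|i'-i|\hat u_{j+1,i}$, where $\hat u_{j+1,i}\in[0.95,1.05]$;
- the term $(M_{i'}x)_s$, present only for $s\in X$;
- a remainder of absolute value $O(1/\Lambda)\le h/10$.

Signals on this level are therefore at most $2.2h/(1-\kappa)\le3h$ in absolute value. The last two parts differ between positions by at most $2(3\kappa h+h/10)\le h/2$. Hence every choosing cell takes the option closer to $i$. All cells of the level reach $i$ within three turns starting from a first turn, and stay there while the supposition holds.

By the schedule, in round 4 of every slot of phase $i$ of stage $j$, all cells of level $j+1$ are in position $i$. Their last term in (5) is exactly zero. All higher levels are at rest with signal exactly zero.

Likewise, level $j+1$ is at rest after round 4 of the closing slot of stage $j$. Indeed, $u_{j+1,0}$ is still on in the first turn of that round, and resting cells cannot move in the second. In all later rounds, the last term of (5) vanishes for every position.

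**Step 2: relays and digits.** Say that level $j\le J$ is *ready* from a given round if its cells rest when that round begins and, from then on, their forms differ from the nominal ones only as follows:

- constant terms are multiplied by a number within $\eta_0$ of $1$;
- positions $1$ and $2$ have constant offsets of absolute value at most $L_j^{-9}$.

Level $0$ is ready from the start. A relay $q$ on a ready level $j$ satisfies
$$|f_{q,1}|\le11\alpha_j^2+L_j^{-9}\le\alpha_j/10.$$
Its form $f_{q,2}$ is within $\alpha_j/5$ of $\alpha_j$ if one of its duty pulses is on, and within $\alpha_j/5$ of $-\alpha_j$ otherwise. So $q$ is on after a second turn exactly when it was not at rest and a duty pulse is on. No cell enters or leaves the on position in a first turn. Therefore, in every turn,
$$|x_q/\alpha_j-\mathbf 1[q\text{ is on}]|\le1/5. \tag{6}$$

If $q$ is a forwarder and its parent's level is also ready, then $f_{q,1}$ is positive when the parent is on and negative otherwise. This follows from (6) and $\alpha_j^2\alpha_{j+1}/4\ge L_j^{-8}/4>L_j^{-9}$.

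Similarly, since $\alpha_0^2/4>\eta_0$, a resting digit becomes armed exactly when its relay and its pulse are both on. It turns on in the next turn and stays on forever, with a constant signal within $\eta_0$ of $1$. Thus a digit has signal zero before its slot and never changes after its slot.

**Step 3: one test.** Suppose levels $0,\dots,j$ are ready. Let $q$ be a probe of level $j$, and let $\sigma$ be a test slot of stage $j$. No relay on the chain to $d(q,\sigma)$ is on after round 3 of the slot. The probe is on after round 4 exactly when it is armed in the first turn of that round.

By Step 2, for $1\le a\le j$, the relay $a$ steps down the chain cannot be on before round $4+a$. It is on after that round exactly when its parent is on after round $3+a$. The last first turn in which the pulse is on is that of round $j+5$. Consequently, *$d(q,\sigma)$ turns on exactly when $q$ is armed in the first turn of round 4.*

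Call this turn the *measurement*. During it, all terms of the corrections belonging to slot $\sigma$ or later are zero, and all earlier terms have their final values. If $\sigma$ is slot $\ell$ of phase $i$, its final contribution to $E_{q,i}$ has absolute value between $0.4\rho^\ell$ and $0.6\rho^\ell$. The contribution is negative if $f_{q,1}>0$ at the measurement and positive if $f_{q,1}<0$. Either sign may occur at a tie.

**Step 4: search with errors.** Let a vector $y$ initially satisfy $\|y\|\le Y$, and let $e\ge0$. In step $\ell=0,1,\dots$, suppose each coordinate is measured with error at most $\|y\|/19+e$. It is then moved against the sign of its measurement by an amount in $[0.4Y\rho^\ell,\,0.6Y\rho^\ell]$, in either direction if the measurement is zero. We claim that after $\ell$ steps,
$$\|y\|\le Y\rho^\ell+2e. \tag{7}$$

Assume (7). A coordinate moved toward zero ends with absolute value at most $0.6Y\rho^\ell+2e$. Any other coordinate had absolute value at most the measurement error, so it ends with absolute value at most
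$$(0.6+1/19)Y\rho^\ell+(1+2/19)e.$$
Both bounds are at most $Y\rho^{\ell+1}+2e$, which proves the claim.

**Step 5: calibrating the next level.** Suppose levels $0,\dots,j$ are ready when stage $j$ begins. Let $s$ range over level $j+1$, and let $q$ be its probe.

At each measurement of phase $0$, we have $x_s=0$. Hence $f_{q,1}=\alpha_j^2e_q$, where
$$e_q=o_{q,1}/\alpha_j^2+E_{q,0}.$$
Initially $|e_q|\le L_j^{-5}\le1$. Steps 3 and 4, with $Y=1$ and $e=0$, show that $|e_q|\le\rho^{L_j}$ at all measurements of the next two phases. There, $f_{q,1}=\alpha_j^2(x_s+e_q)$.

Consider a measurement of phase $i\in\{1,2\}$. The timer multiplying the constant terms of $s$ still has signal zero. If $s$ is a relay, then its parent, its duty pulses and, for a probe, its own correction $E_{s,0}$ also contribute zero. So $x_s=o_{s,i}$. If $s\in X$, then $x_s=o_{s,i}+(M_ix)_s$. In both cases,
$$|x_s-o_{s,i}|\le\frac{\kappa}{1-\kappa}\max_{s'}|o_{s',i}|\le\frac1{19}\max_{s'}|o_{s',i}|,$$
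where $s'$ ranges over level $j+1$. Apply Step 4 to the vector of these offsets, with $Y=\eta_0$ and $e=\rho^{L_j}$. Their final values satisfy
$$|o_{s,i}|\le3\rho^{L_j}. \tag{8}$$

If $j<J$, then $3\rho^{L_j}\le L_j^{-18}\le L_{j+1}^{-9}$. By Step 1, level $j+1$ is ready from round 5 of the closing slot, and the induction continues.

If $j=J$, the cells of $X$ rest after round $T$. Afterwards their rest forms are zero and their other forms are
$$(\omega/\Lambda)c_{s,i}+(M_ix)_s+o_{s,i},$$
where $\omega$ is the constant signal of a single timer. Dividing signals and forms by $\omega/\Lambda$ gives a run of a perturbation of $\Sigma$. By (8), its size is at most $4\Lambda\rho^L\le(3/4)^L$.

**Step 6: size.** Let $n_j$ be the number of relays of level $j$. Then $n_J=|X|$ and
$$n_jL_j\le n_{j+1}(L_{j+1}+2L_j)\le n_{j+1}L_{j+1}\left(1+4/\sqrt{L_{j+1}}\right).$$
Since $\sum_j4/\sqrt{L_{j+1}}\le8/\sqrt\Lambda\le1$, we get $n_jL_j\le3|X|L$ for every $j$. Hence there are at most $9|X|L$ digits and at most $3|X|L\sum_j1/L_j\le|X|L$ relays. The schedule has $O(L)$ slots, so the clock has $O(L\log L)$ cells. ∎

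### A.5 Proof for Theorem 2

Let $\Sigma$ be the cell system (2) of the counter in Lemma 4. Choose $L>\Lambda$ with $(3/4)^L\le\mu/2$ and $L=O(m)$, and construct $\Sigma'$ as in A.4. Add one cell $w$, which no other cell reads, with
$$f_{w,0}=0,\qquad f_{w,1}=\frac\kappa5\Big(x_g-\frac1{2\Lambda}-4(1-x_{t_{T+1}})\Big),\qquad f_{w,2}=1.$$
The norm remains at most $3\kappa$. Lemma 2 gives a game with $O(m^2)$ states, and we take $w$ as its start state. Choose $c\le\eta_0/12$ so small that $m=\lceil c\sqrt N\rceil$ gives at most $N$ states for all large $N$. Fix any noise of size $c$.

By Theorem 1 and Lemma 3, the counter starts after round $T$, and $g$ next turns on in round $T+2^m$.

In first turns up to round $T+1$, the parenthesis in $f_{w,1}$ is at most $2-3.8<-1$. In later rounds, it is at least $1/(3\Lambda)$ if $g$ is on, and at most $-1/(3\Lambda)$ otherwise. Since $\kappa/(15\Lambda)>\eta_0$, the cell $w$ is first armed in round $T+2^m+1$.

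At that moment $f_{w,2}-f_{w,1}\ge4/5$. By Lemma 2, agent 2 has an action at $w$ with advantage at least $1/5$, so its best response raises $V(w)$ by at least $1/5$. Monotonicity of the values proves item 1.

At the final equilibrium, all counter cells are on. Consider one of scale at most $2^{-m}$. By Lemma 3, Theorem 1 and Lemma 2, the two action values of agent 2 there differ by at most $2\cdot2^{-m}\omega/(4\Lambda)\le2^{-m}$. This proves item 2. ∎

### A.6 Proofs for Corollaries 1 and 2

**Corollary 1.** The upper bound follows from Lemma 1 with $K=4$ and the fact that there are at most $4^N$ policies. Theorem 2 gives $\log R=\Omega(\sqrt N)$. By Lemmas 2–4, the unprotected counter gives $R\ge2^m$ whenever $2m+2\le N$ and $\delta\le2^{-Cm}$, for a constant $C$. Taking the better of these two lower bounds gives
$$\log R=\Omega\big(\max\{\sqrt N,\ \min\{N,\log(1/\delta)\}\}\big),$$
which has the stated order. ∎

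**Corollary 2.** The bound (1) holds for any threshold $\eta$. Take $z=1$ and $\eta=\delta/(2NK(2K)^N)$. With probability at least $1-2^{-N}$, we have $|A^\pi(s,\boldsymbol a)|>\eta\ge2\varepsilon$ for every $\pi$ and every $\boldsymbol a\ne\pi(s)$.

The action gaps of an agent's optimal Q-function are absolute advantages of the joint policy formed by its best response. They therefore all exceed $2\varepsilon$. Hence the best response is unique, and every table within $\varepsilon$ of the optimal one selects it. Induction on turns completes the proof. ∎
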